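\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\dec}{\overline{\mathsf{dec}}}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\alg}{\textsf{SquareCB.G}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\gap}{\mathrm{gap}}
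\newcommand{\info}{\mathrm{info}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Sharp Regret for Contextual Bandits with Any Feedback Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known regret bounds for contextual bandits with feedback graphs are tight only up to logarithmic factors, and only for some graphs and horizons. We determine the minimax regret up to a universal constant for every feedback graph, deterministic or stochastic, and every horizon, once the function class may have polynomial size. The rate is given by one explicit graph parameter, and an efficient reduction to regression attains it in terms of the oracle's regret. We also determine the worst-case rate over strongly observable graphs of a given independence number. It shows that directed graphs are harder than undirected ones by an unbounded factor.
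\end{abstract}

\section{Introduction}

This paper asks exactly how much a feedback graph helps a contextual bandit learner. In this model, playing one of $K$ actions reveals the losses of its out-neighbors in a directed graph \citep{mannor2011,alon2015}. The graph can encode bandit feedback, full information, the one-sided feedback of inventory control, and actions that reveal nothing.

For general function classes, the reference result is due to \citet{zhang2023}. Their algorithm \alg{} calls an online regression oracle with regret $\RegSq$, and chooses actions by minimizing a decision-estimation coefficient (DEC) with parameter $\gamma$. Their main theorem bounds this coefficient by $O(\alpha\log(K\gamma)/\gamma)$ on strongly observable graphs with independence number $\alpha$. Over $T$ rounds this gives regret
\begin{equation}\label{eq:old}
O\Big(\sqrt{\alpha T\,\RegSq\log(KT)}\Big).
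\end{equation}
On weakly observable graphs with weak domination number $d$, their leading term is $(d\,\RegSq)^{1/3}T^{2/3}$.

These bounds were compared with non-contextual lower bounds, which ignore logarithms and do not involve the function class. That comparison does not tell us whether the logarithm in \eqref{eq:old} is needed, whether $\alpha$ and $d$ are the right parameters for a given graph, or what the rate is for a stochastic graph. We answer all three questions.

\paragraph{Contributions.}
We introduce the \emph{exploration number} $\kappa_G(\rho)$ of a graph $G$ at a scale $\rho\in(0,1]$, and show that it determines the DEC up to constants (Theorem~\ref{thm:dec}). Our main result (Theorem~\ref{thm:main}) is that for every $G$, every $T$, and classes of size $N\ge CK^2T$, the minimax regret is
\[
\Theta(\rho T),\qquad\text{where $\rho$ solves}\quad T\rho^2=\kappa_G(\rho)\log N
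\]
and is capped at $1$. \alg{} attains this rate with $\RegSq$ in place of $\log N$.

For strongly observable graphs, we replace $\log(KT)$ in \eqref{eq:old} by $\log(2+T/(\alpha\RegSq))$, which does not depend on $K$, and we prove that the remaining logarithm is necessary. More precisely, for all $N\ge2\alpha$ and with $\lambda=\log(N/\alpha)$, the worst-case minimax regret is
\begin{equation}\label{eq:rate}
\Theta\left(\min\left\{T,\ \sqrt{T\lambda\cdot\min\Big\{K,\ \alpha\lambda,\ \alpha\log\Big(2+\frac{T}{\alpha\lambda}\Big)\Big\}}\right\}\right)
\end{equation}
(Theorem~\ref{thm:worst}). As a consequence, non-contextual bandits with time-varying directed graphs have minimax regret $\Theta(\sqrt{\alpha T}\log(K/\alpha))$ for $T\ge K\ge 2\alpha$. For weakly observable graphs, we identify the parameter in front of $T^{2/3}$ (Corollary~\ref{cor:weak}). It can be smaller than $d$, and than the fractional relaxation of $d$, by an unbounded factor.

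\section{Problem Setting and Preliminary}

We use the model of \citet{zhang2023}, with action set $[K]$ and $K\ge2$. A feedback graph is a matrix $G\in[0,1]^{K\times K}$, where $G(b,a)$ is the probability that playing $b$ reveals the loss of $a$. All graphs are assumed \emph{observable}, meaning that no column is zero; otherwise the regret is linear.

In round $t\in[T]$, a possibly adaptive adversary shows the learner a context $x_t\in\cX$ and a graph $G_t$, and fixes the law of a loss vector $\ell_t\in[-1,1]^K$. The learner plays $a_t$ and sees $\ell_{t,a}$ for $a$ in a random set $A_t$, which contains each $a$ with probability $G_t(a_t,a)$. Given the past, $x_t$ and $G_t$, the vector $\ell_t$ is independent of $(a_t,A_t)$.

\paragraph{Other Notations.}
$\Delta(K)$ is the probability simplex and $e_a$ is a standard basis vector. Inequalities between vectors are coordinatewise. For $p\in\Delta(K)$, the probability of observing $a$ is $W_a(p)=(G^\top p)_a$. Logarithms are natural unless marked. The letter $C$ denotes a large universal constant, and $O,\Omega,\Theta$ hide only universal constants.

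\paragraph{Realizability.}
The learner knows a class $\cF$ of functions $\cX\times[K]\to[-1,1]$.
\begin{assumption}\label{asm:real}
For some $f^\star\in\cF$ and all $t$, the mean of $\ell_t$ given the past, $x_t$ and $G_t$ is $f^\star(x_t,\cdot)$.
\end{assumption}

\paragraph{Regret.}
Let $\pi_f(x)\in\arg\min_af(x,a)$ and $\RegCB=\sum_{t}(\ell_{t,a_t}-\ell_{t,\pi_{f^\star}(x_t)})$. The minimax regret of a graph $G$ is
\[
\cR(G,T,N)=\sup_{\cX,\ |\cF|\le N}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E[\RegCB],
\]
where the adversary obeys Assumption~\ref{asm:real} and uses $G_t=G$ in every round.

\paragraph{Regression Oracle.}
An oracle outputs $\fhat_t\in\operatorname{conv}(\cF)$ before round $t$, and then receives the observed losses.
\begin{assumption}\label{asm:oracle}
There is a known $\RegSq\ge1$ such that, for every input sequence and every $f\in\cF$,
\[
\sum_{t=1}^T\sum_{a\in A_t}\Big[(\fhat_t(x_t,a)-\ell_{t,a})^2-(f(x_t,a)-\ell_{t,a})^2\Big]\le\RegSq .
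\]
\end{assumption}

\section{Algorithms and Regret Bounds}\label{sec:main}

We first define the graph parameter and the algorithms, and then state the bounds. Proofs are in Appendix~\ref{app:main}.

\subsection{Algorithms via the Exploration Number}

Let $\Gb$ agree with $G$ off the diagonal, and set $\Gb(a,a)=\max\{G(a,a),\min_{b\ne a}G(b,a)\}$. Thus an action that all other actions observe is given a self-loop. For $\rho\in(0,1]$, the \emph{exploration number} is
\begin{equation}\label{eq:kappa}
\kappa_G(\rho)=\max\left\{\sum_{a=1}^K\frac{z_a}{\rho+(\Gb z)_a}\ :\ z\ge0,\ \Gb z\le1\right\}.
\end{equation}
The feasible set is compact because $G$ is observable. The function $\kappa_G(\rho)$ is nonincreasing and $\rho\kappa_G(\rho)$ is nondecreasing, so $\kappa_G$ is continuous. Taking $z=e_1$ gives $\kappa_G\ge1/2$.

The next lemma explains the name. By moving a $\rho$ fraction of any distribution, one can bring the variance of importance weighting down to $O(\kappa_G(\rho))$.

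\begin{lemma}\label{lem:explore}
For all $G$, $\rho\in(0,1]$ and $q\in\Delta(K)$, there is $p\in\Delta(K)$ with $\|p-q\|_1\le\rho$ such that
\[
\sum_a\frac{q_a(1-q_a)}{W_a(p)}\le16\kappa_G(\rho)
\quad\text{and}\quad
W_a(p)\ge\max\Big\{\frac{\rho}{16\kappa_G(\rho)},\ \frac{1-q_a}{2}(\Gb^\top q)_a\Big\}\ \text{ for all }a.
\]
\end{lemma}

We use this lemma for two algorithms. The first is \alg{} of \citet{zhang2023}, which we do not modify. It draws $a_t$ from a minimizer $p_t$ of $\dec_\gamma(\,\cdot\,;\fhat_t(x_t,\cdot),G_t)$, where
\[
\dec_\gamma(p;\fhat,G)=\sup_{a^\star\in[K],\,f\in\R^K}\Big\{\ip{p-e_{a^\star},f}-\frac\gamma4\sum_aW_a(p)(f_a-\fhat_a)^2\Big\}.
\]
Write $\dec_\gamma(G)=\sup_{\fhat\in[-1,1]^K}\min_p\dec_\gamma(p;\fhat,G)$.

\begin{theorem}\label{thm:dec}
For all $G$, $\gamma>0$ and $\rho\in(0,1]$,
\[
\frac1{256}\min\Big\{\rho,\frac{\kappa_G(\rho)}\gamma\Big\}\ \le\ \dec_\gamma(G)\ \le\ \rho+\frac{32\,\kappa_G(\rho)}\gamma .
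\]
In particular, if $\gamma\ge\kappa_G(1)$, then $\dec_\gamma(G)=\Theta(\rho)$ for the solution $\rho$ of $\kappa_G(\rho)=\gamma\rho$.
\end{theorem}

The loss in Assumption~\ref{asm:oracle} sums up to $K$ squares per round. For a class of size $N$, the value $\RegSq$ may therefore exceed $\log N$ by a factor that grows with $K$. Algorithm~\ref{alg:finite} avoids this factor by working directly with the policies $\pi_1,\dots,\pi_N$ induced by $\cF$. It adds the exploration of Lemma~\ref{lem:explore} to follow-the-regularized-leader with Tsallis entropy. The regularizer and the special estimator for a heavy action follow \citet{zimmert2019} and \citet{eldowa2023}.

\begin{algorithm}[t]
\caption{Learning a finite class with optimized exploration}\label{alg:finite}
Input: policies $\pi_1,\dots,\pi_N$, and parameters $\rho\in(0,1]$ and $\beta,\eta\in(0,1/2]$. For $t=1,\dots,T$:
\begin{enumerate}
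\item Let $Q_t$ minimize $\eta\sum_{s<t}\sum_iQ_i\,g_s(\pi_i(x_s))-\frac1{\beta(1-\beta)}\sum_iQ_i^{1-\beta}$ over $Q\in\Delta(N)$.
\item Set $q_{t,a}=\sum_{i:\pi_i(x_t)=a}Q_{t,i}$. Obtain $p_t$ from $(G_t,\rho,q_t)$ by Lemma~\ref{lem:explore}, and play $a_t\sim p_t$.
\item Set $X_a^\pm=(1\pm\ell_{t,a})\ind\{a\in A_t\}/W_a(p_t)$. If some action $c$ has $q_{t,c}>1/2$, set $g_t(c)=0$ and $g_t(a)=X_a^++X_c^--2$ for $a\ne c$. Otherwise set $g_t(a)=X_a^+$ for all $a$.
\end{enumerate}
\end{algorithm}

\subsection{Regret Bounds}

For $n>0$, define
\[
\Psi_G(T,n)=T\cdot\max\{\rho\in(0,1]:\ T\rho^2\le n\,\kappa_G(\rho)\}.
\]
Since $\kappa_G$ is nonincreasing, $\Psi_G(T,n)\le\Psi_G(T,cn)\le\sqrt c\,\Psi_G(T,n)$ for $c\ge1$.

\begin{theorem}[All graphs]\label{thm:main}
For every graph $G$ and every $T\ge1$, the following hold.
\begin{enumerate}
\item[(a)] With a suitable $\gamma$, \alg{} has $\E[\RegCB]=O(\Psi_G(T,\RegSq))$ on $G$.
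\item[(b)] For $N\ge2$, Algorithm~\ref{alg:finite} gives $\cR(G,T,N)=O(\Psi_G(T,\log N))$.
\item[(c)] For $N\ge CK^2T$, we have $\cR(G,T,N)=\Omega(\Psi_G(T,\log N))$. This holds with i.i.d.\ contexts, for a class that has an oracle with $\RegSq=18\log N$.
\end{enumerate}
If the graphs vary and $\sum_t\kappa_{G_t}(\rho)\le kT$ always holds, the two algorithms achieve $O(\rho T+\sqrt{kTn})$, with $n=\RegSq$ and $n=\log N$ respectively.
\end{theorem}

Part (c) shows that (a) and (b) are both optimal on each individual graph. Its proof reads a maximizer $z$ of \eqref{eq:kappa} as a prior on mean losses. Action $a$ typically has a loss of order $\rho+(\Gb z)_a$ and is occasionally the best action. Under this prior, every action pays regret in proportion to the information it gathers. We then let each of $N$ hypotheses draw its mean losses afresh from the prior in each round. Learning becomes possible only after $\Omega(\log N)$ information has been gathered.

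The rest of this subsection evaluates $\kappa_G$ for deterministic graphs $G\in\{0,1\}^{K\times K}$.

\paragraph{Observability.}
Following \citet{alon2015}, a node is strongly observable if it has a self-loop or is observed by all other nodes, that is, if $\Gb(a,a)=1$. The other nodes are weakly observable. A graph is strongly observable if all its nodes are, and weakly observable otherwise.

\paragraph{Independent, Acyclic and Dominating Sets.}
Ignoring self-loops, let $\alpha(G)$ be the size of a largest set that spans no edge, and $\mas(G)$ the size of a largest set that spans no directed cycle. Then $\alpha(G)\le\mas(G)\le K$, and $\alpha(G)=\mas(G)$ for undirected graphs. For a set $U$ of nodes, let
\[
\delta(U)=\max\Big\{\textstyle\sum_az_a:\ z\ge0,\ \supp z\subseteq U,\ Gz\le1\Big\}.
\]
By duality, this is the least total weight of a fractional set of actions that observes all of $U$.

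\subsubsection{Strongly Observable Graphs}

\begin{theorem}[Strongly observable graphs]\label{thm:strong}
If $G$ is strongly observable and $\alpha(G)\le\alpha\le K$, then
\[
\kappa_G(\rho)\le\min\{\mas(G),\ 2\alpha\log(1+1/\rho)\}.
\]
For $\gamma\ge\alpha$, the largest value of $\dec_\gamma(G)$ over such graphs is $\Theta\big(\min\{K,\alpha\log(2+\gamma/\alpha)\}/\gamma\big)$.
\end{theorem}

This is the sharp form of the bound $O(\alpha\log(K\gamma)/\gamma)$ of \citet{zhang2023}. Taking $\rho=\sqrt{\alpha\RegSq/T}$ in Theorem~\ref{thm:main} gives the following corollary, which is trivial if this value exceeds $1$.

\begin{corollary}
If every $G_t$ is strongly observable with $\alpha(G_t)\le\alpha$, then \alg{} achieves
\[
\E[\RegCB]=O\left(\sqrt{\alpha T\,\RegSq\log\Big(2+\frac T{\alpha\RegSq}\Big)}\right).
\]
\end{corollary}

For the worst graph with a given independence number, we can also treat small classes.

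\begin{theorem}\label{thm:worst}
Let $1\le\alpha\le K$, $N\ge2\alpha$ and $T\ge1$. The largest value of $\cR(G,T,N)$ over strongly observable graphs on $K$ nodes with $\alpha(G)\le\alpha$ is given by \eqref{eq:rate}. Algorithm~\ref{alg:finite} attains this bound against each fixed policy, even with varying graphs and without realizability. If $N/\alpha\ge C\log^4(NT)$, the lower bound holds with i.i.d.\ contexts.
\end{theorem}

The direction of the edges matters in two further ways. On a fixed graph, the rate is eventually governed by $\mas(G)$ rather than $\alpha(G)$. With varying graphs, direction has a cost even when there are no contexts.

\begin{corollary}\label{cor:directed}
(a) Let $G$ be strongly observable and $M=\mas(G)$. If $N\ge C\cdot16^M$ and $T\ge8^M\log N$, then $\cR(G,T,N)=\Theta(\sqrt{MT\log N})$.

(b) Consider $K$-armed bandits in which an adaptive adversary chooses the losses, and also chooses strongly observable graphs with $\alpha(G_t)\le\alpha$ that are shown before each decision. For $T\ge K\ge2\alpha$, the minimax value of $\max_a\E\sum_t(\ell_{t,a_t}-\ell_{t,a})$ is $\Theta(\sqrt{\alpha T}\log(K/\alpha))$. An oblivious adversary suffices if $K/\alpha\ge C\log^4(KT)$.
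\end{corollary}

For comparison, \citet{eldowa2023} achieve $O(\sqrt{\alpha T\log(K/\alpha)})$ on varying undirected graphs.

\subsubsection{Weakly Observable Graphs}

Let $U$ be the set of weakly observable nodes, and let $\tilde\alpha$ be the independence number of the nodes with self-loops. Define
\[
\delta^*=\delta(U),\qquad\delta^\circ=\max\{\delta(I):\ I\subseteq U\text{ is independent}\}.
\]
The first is a fractional weak domination number, as in \citet{chen2021}. We have $1\le\delta^\circ\le\delta^*\le d$.

\begin{theorem}[Weakly observable graphs]\label{thm:weak}
If $G$ is weakly observable, then
\[
\frac{\delta^\circ}\rho\le\kappa_G(\rho)\le\min\Big\{\frac{2\delta^\circ}\rho+K^2,\ \ \frac{3\delta^*}\rho+2\tilde\alpha\log\Big(1+\frac1\rho\Big)\Big\}.
\]
For $\gamma\ge\delta^*$, we have $\dec_\gamma(G)=O\big(\sqrt{\delta^*/\gamma}+\tilde\alpha\log(2+\gamma/\tilde\alpha)/\gamma\big)$, where the last term is $0$ if $\tilde\alpha=0$.
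\end{theorem}

The corresponding bound of \citet{zhang2023} is $O(\sqrt{d/\gamma}+\tilde\alpha\log(K\gamma)/\gamma)$.

\begin{corollary}\label{cor:weak}
Let $G$ be weakly observable. If $N\ge CK^2$ and $T\ge K^6\log N$, then
\[
\cR(G,T,N)=\Theta\big((\delta^\circ\log N)^{1/3}T^{2/3}\big).
\]
If $T\ge K^6\RegSq$, then \alg{} achieves $O((\delta^\circ\RegSq)^{1/3}T^{2/3})$.
\end{corollary}

\subsection{Implementation}

\citet{zhang2023} show that $D_t(\gamma)=\min_p\dec_\gamma(p;\fhat_t(x_t,\cdot),G_t)$ and its minimizer are given by a convex program. They also tune $\gamma$ by doubling on these values. A variant of their rule, analyzed in Appendix~\ref{app:tuning}, attains our bounds without computing $\kappa_G$.

\begin{proposition}\label{prop:tuning}
Run \alg{} with $\gamma_t=2^{j_t}/\RegSq$ in round $t$, where $j_t$ is the least integer $j\ge0$ with $\sum_{s\le t}D_s(2^j/\RegSq)\le2^j$. Then $\E[\RegCB]=O(\rho T+\sqrt{kT\RegSq})$ for every pair $(\rho,k)$ such that $\sum_t\kappa_{G_t}(\rho)\le kT$ always holds.
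\end{proposition}

Algorithm~\ref{alg:finite} also needs only convex programs. However, it stores one weight per policy, so its role is to establish the statistical rate.

\section{Examples with Closed-Form Rates}\label{sec:examples}

We evaluate the bounds on four families of graphs. The calculations are in Appendix~\ref{app:examples}.

\paragraph{Inventory Graph.}
Here action $i$ observes every $j\le i$, so $\alpha=1$.
\begin{proposition}\label{prop:inv}
The inventory graph has $\kappa_G(\rho)=\Theta(\min\{K,\log(1+1/\rho)\})$, and $\dec_\gamma(G)=\Theta(\min\{K,\log\gamma\}/\gamma)$ for $\gamma\ge2$.
\end{proposition}
This corrects the bound $O(1/\gamma)$ stated for this graph in Section~4 of \citet{zhang2023}. The proof there takes $\mas(G)=1$, whereas $\mas(G)=K$. Their general theorems are not affected. By Corollary~\ref{cor:directed}(a), one-sided feedback improves on bandit feedback by only a constant factor when $N$ and $T/\log N$ are large enough in terms of $K$.

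\paragraph{Revealing Action Graph.}
One action observes everything, and each other action observes only itself. \citet{kocak2023} use this example in the non-contextual case.
\begin{proposition}\label{prop:star}
The revealing action graph has $\Psi_G(T,n)=\Theta(\min\{T,\sqrt{KTn},n^{1/3}T^{2/3}\})$.
\end{proposition}
Since $\alpha=K-1$, this improves on \eqref{eq:old} by a polynomial factor when $K$ is large.

\paragraph{Random Side Observations.}
Each action observes itself, and observes each other action with probability $\varepsilon>0$.
\begin{proposition}\label{prop:er}
This stochastic graph has $\Psi_G(T,n)=\Theta(\min\{T,\sqrt{KTn},\sqrt{Tn/\varepsilon}\})$.
\end{proposition}

\paragraph{Loopless Cliques with Hubs.}
Take $r\ge2$ disjoint loopless cliques, each with $r$ nodes. For each choice of one node per clique, add a hub that observes itself and the chosen nodes.
\begin{proposition}\label{prop:hub}
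This graph is weakly observable, with $\delta^\circ=1$ and $d\ge\delta^*\ge r$.
\end{proposition}

\section{Related Work}

Without contexts, \citet{alon2015} classified feedback graphs up to logarithmic factors. \citet{chen2021} refined the weakly observable case, using fractional domination for upper bounds and packings of independent sets for lower bounds; $\delta^\circ$ is a fractional form of the latter. \citet{esposito2022} studied stochastic graphs. The closest precedent for Theorem~\ref{thm:main} is \citet{kocak2023}, who characterize the non-contextual regret of each graph with all self-loops at each horizon, up to polylogarithmic factors. Sums like the one in \eqref{eq:kappa} are standard in this literature. For directed graphs, the usual estimates of them contain a factor $\log K$ \citep{kocak2014,alon2015,zhang2026}, while a $K$-free estimate for one-sided feedback appears in \citet{cesa2017}. \citet{zimmert2019} proved regret $O(\sqrt{\alpha T\log^3K})$ for directed graphs, which Corollary~\ref{cor:directed}(b) improves. Lemma~\ref{lem:explore} is in the spirit of exploration by optimization \citep{lattimore2020exo}.

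With contexts, \citet{zhang2023} build on \citet{foster2020} and \citet{foster2021}. Later work covers graphs that are not shown in advance \citep{zhang2024} and partial monitoring \citep{balagopalan2026}. \citet{wen2024} found a transition from $\alpha$ to $\mas$ in a different model, which is tabular and reveals the losses under all contexts at once. Their lower bound uses a sequence of independent sets with no forward edges, and our multiscale instance has the same combinatorial structure.

For bandit feedback with $N$ experts, the rate $\sqrt{KT\log(N/K)}$ is due to \citet{kale2014} and \citet{chase2025}, the latter building on \citet{ito2024}. It is the case $\alpha=K$ of Theorem~\ref{thm:worst}. The idea of obtaining $\log N$ from many hypotheses with fresh random advice comes from this line of work. General upper and lower bounds through the DEC differ by the logarithm of the class size \citep{foster2023}. Theorem~\ref{thm:main} shows that, for each graph, the worst class requires this factor.

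\section{Discussion}

The exploration number determines both the DEC and the minimax regret of contextual bandits with feedback graphs. In particular, \alg{} is optimal on every graph as a function of the oracle's regret, once $\RegSq\ge C\log(KT)$.

Our lower bound for arbitrary graphs needs $N\ge CK^2T$, and we have not optimized any constants. Some restriction on $N$ is necessary, since for bandit feedback the rate involves $\log(N/K)$ rather than $\log N$. We do not determine the sharp rate of each individual graph for small classes, nor for the non-contextual problem. We also do not know whether the term $\alpha\lambda$ in \eqref{eq:rate} can be attained through a regression oracle.

\appendix

\section{Omitted Details in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:explore}}

Write $\kappa=\kappa_G(\rho)$. Choose $u\in\Delta(K)$ to minimize
\[
\Phi=\sum_{a\in\supp q}\frac{q_a}{w_a},\qquad w=\Gb^\top(q+\rho u).
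\]
The objective is lower semicontinuous in $u$ and finite at the uniform distribution. So a minimizer exists, and it has $w_a>0$ on $\supp q$.

We claim that $\Phi\le2\kappa$. Set $z_a=\rho q_a/(\Phi w_a^2)$ on $\supp q$ and $z_a=0$ elsewhere, so that $\ip{z,w}=\rho$. The derivative of the objective in the direction $e_b-u$ is nonnegative, which gives
\[
(\Gb z)_b\le\ip{z,\Gb^\top u}\le\ip{z,w}/\rho=1\qquad\text{for all }b.
\]
Hence $z$ is feasible in \eqref{eq:kappa}. Moreover, $\ip{q,\Gb z}=\ip{z,\Gb^\top q}\le\ip{z,w}=\rho$. By Cauchy--Schwarz,
\[
\rho\Phi=\Big(\sum_a\sqrt{q_az_a}\Big)^2\le\sum_a\frac{z_a}{\rho+(\Gb z)_a}\cdot\sum_aq_a\big(\rho+(\Gb z)_a\big)\le2\rho\kappa ,
\]
which proves the claim.

The denominators in \eqref{eq:kappa} are at most $2$, so every feasible vector has total mass at most $2\kappa$. By linear programming duality, there is $v\in\Delta(K)$ with $\Gb^\top v\ge1/(2\kappa)$.

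It remains to pass from $\Gb$ to $G$. Let $c_a=\min_{b\ne a}G(b,a)$. Then $W_a(q)\ge(1-q_a)c_a$ and $(\Gb^\top q)_a\le W_a(q)+q_ac_a$. Together these give $(1-q_a)(\Gb^\top q)_a\le W_a(q)$. For $y\ge0$, let $y'$ be its cyclic shift, so $y'_{a+1}=y_a$ with indices modulo $K$. Then
\[
(G^\top(y+y'))_a\ge(G^\top y)_a+y_ac_a\ge(\Gb^\top y)_a .
\]
Now set $p=(1-\frac\rho2)q+\frac\rho8(u+u'+v+v')$. We have $\|p-q\|_1\le\rho$ and
\[
W_a(p)\ge\frac{1-q_a}2(\Gb^\top q)_a+\frac\rho8(\Gb^\top u)_a+\frac\rho{16\kappa}.
\]
This gives both lower bounds on $W_a(p)$. It also gives $W_a(p)\ge(1-q_a)w_a/8$, so $\sum_aq_a(1-q_a)/W_a(p)\le8\Phi\le16\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:dec}}

We first construct the prior used in our lower bounds. Fix $\rho$. For a nonzero $z$ that is feasible in \eqref{eq:kappa}, its \emph{value} is the objective in \eqref{eq:kappa}, and its \emph{width} is
\[
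\omega(z)=4\,|\supp z|\cdot\max_{a\in\supp z}\frac{\rho+(\Gb z)_a}{\rho}\ \le\ \frac{8K}\rho .
\]

\begin{lemma}\label{lem:prior}
Let $z$ have value $k$ and width $\omega$. There are a vector $\theta^0\in[-\frac12,\frac12]^K$ and a distribution $\mu$ on a finite set $\Theta\subset[-\frac12,\frac12]^K$ with the following properties. Each $\theta\in\Theta$ differs from $\theta^0$ in at most one coordinate and has $\mu(\theta)\ge1/\omega$. For each action $b$, the quantities
\[
\gap(b)=\E_{\theta\sim\mu}\big[\theta_b-\min_a\theta_a\big],\qquad
\info(b)=\E_{\theta\sim\mu}\sum_aG(b,a)(\theta_a-\theta^0_a)^2
\]
satisfy $\gap(b)\ge\rho/16$ and $\info(b)\le(16\rho/k)\,\gap(b)$.
\end{lemma}

\begin{proof}
Let $h=\min_b(\Gb z)_b$. If $h>\rho$, replace $z$ by $\rho z/h$. In terms of the old $z$, the $a$-th term of the objective becomes $z_a/(h+(\Gb z)_a)\ge z_a/(2(\Gb z)_a)$. So the value stays at least $k/2$, the vector stays feasible, and the width does not increase.

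After this step, put $\Delta_b=\rho+(\Gb z)_b\in[\rho,2]$ and $y_a=z_a/\Delta_a$. We have $\min_b\Delta_b\le2\rho$. Let $s=|\supp z|$, and define
\[
S=\Big\{a:\ y_a\ge\frac1{2s}\sum_by_b\Big\},\qquad Y=\sum_{a\in S}y_a .
\]
Then $Y\ge\frac12\sum_by_b\ge k/4$, and $y_a/Y\ge1/(2s)$ for $a\in S$.

\emph{Case 1: $y_a\le Y/2$ for all $a\in S$.} Let $\theta^0_b=\Delta_b/4$. For $a\in S$, give the vector $\theta^0-(\Delta_a/2)e_a$ probability $\mu_a=\rho y_a/(2Y\Delta_a)\ge1/\omega$. Give $\theta^0$ the remaining probability, which is at least $1/2$. Under the vector indexed by $a$, each $b\ne a$ is suboptimal by at least $\Delta_a/4$. Therefore
\[
\gap(b)\ge\sum_{a\in S\setminus\{b\}}\frac{\rho y_a}{8Y}+\frac{\Delta_b-\min_a\Delta_a}8
\ge\frac\rho{16}+\frac{(\Delta_b-2\rho)_+}8\ge\max\Big\{\frac\rho{16},\frac{\Delta_b}{32}\Big\}.
\]
Since $G\le\Gb$ entrywise,
\[
\info(b)=\sum_{a\in S}G(b,a)\mu_a\frac{\Delta_a^2}4=\frac\rho{8Y}\sum_{a\in S}G(b,a)z_a\le\frac{\rho\Delta_b}{8Y}\le\frac{16\rho}k\gap(b).
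\]

\emph{Case 2: some $a$ has $y_a>Y/2\ge k/8$.} From $\Delta_a\ge\Gb(a,a)z_a$ we get $\Gb(a,a)\le8/k$. From $z_a\ge\rho y_a$ and $\Gb z\le1$ we get $G(b,a)\le8/(\rho k)$ for all $b$. Let $a'$ minimize $G(b,a)$ over $b\ne a$. Then both $G(a,a)$ and $G(a',a)$ are at most $\Gb(a,a)\le8/k$.

Let $\theta^0$ be $0$ on $\{a,a'\}$ and $1/2$ elsewhere, and let $\mu$ be uniform on $\theta^0\pm(\rho/2)e_a$. For $b\in\{a,a'\}$, we have $\gap(b)=\rho/4$ and $\info(b)\le2\rho^2/k$. For any other $b$, we have $\gap(b)\ge1/2$ and $\info(b)\le2\rho/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
For the upper bound we use the minimax step of \citet{zhang2023}. Let $\kappa=\kappa_G(\rho)$. Let $P$ be the compact convex set of $p\in\Delta(K)$ with $\min_aW_a(p)\ge\rho/(16\kappa)$; it is nonempty by Lemma~\ref{lem:explore}. For $p\in P$, maximizing over $f$ gives
\begin{align*}
\dec_\gamma(p;\fhat,G)&=\max_{a^\star}\Big\{\ip{p-e_{a^\star},\fhat}+\frac1\gamma\sum_a\frac{(p_a-\ind\{a=a^\star\})^2}{W_a(p)}\Big\}\\
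&=\max_{q\in\Delta(K)}\Big\{\ip{p-q,\fhat}+\frac1\gamma\sum_a\frac{(p_a-q_a)^2+q_a(1-q_a)}{W_a(p)}\Big\}.
\end{align*}
The second expression in braces is the average of the first over $a^\star\sim q$. It is affine in $q$, and it is continuous and convex in $p\in P$ because $x^2/y$ is jointly convex. By the minimax theorem, we may choose $p$ after $q$. With $p$ from Lemma~\ref{lem:explore}, the expression is at most
\[
\rho+\frac1\gamma\Big(\rho^2\cdot\frac{16\kappa}\rho+16\kappa\Big)\le\rho+\frac{32\kappa}\gamma .
\]

For the lower bound, let $\rho'=\frac18\min\{\rho,\kappa/\gamma\}$, so that $\kappa_G(\rho')\ge\kappa\ge8\gamma\rho'$. Apply Lemma~\ref{lem:prior} at scale $\rho'$ to a maximizer of \eqref{eq:kappa}. It gives $\frac\gamma4\info(b)\le\frac12\gap(b)$. Take $\fhat=\theta^0$, and average over $f=\theta\sim\mu$ with $a^\star\in\arg\min_a\theta_a$. For every $p$,
\[
\dec_\gamma(p;\theta^0,G)\ge\sum_bp_b\Big(\gap(b)-\frac\gamma4\info(b)\Big)\ge\frac{\rho'}{32}.\qedhere
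\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}

\paragraph{The reduction to regression.}
We recall the argument of \citet{zhang2023}, allowing $\gamma$ to vary. Let
\[
\mathrm{err}_t=\sum_aW_a(p_t)\big(\fhat_t(x_t,a)-f^\star(x_t,a)\big)^2 .
\]
By Assumption~\ref{asm:real}, this is the conditional mean of the $t$-th summand in Assumption~\ref{asm:oracle} with $f=f^\star$. Hence $\E\sum_t\mathrm{err}_t\le\RegSq$. By the definition of $\dec_\gamma$,
\begin{equation}\label{eq:reduction}
\E[\RegCB]\le\E\sum_t\Big(D_t(\gamma_t)+\frac{\gamma_t}4\mathrm{err}_t\Big).
\end{equation}
For constant $\gamma$, Theorem~\ref{thm:dec} bounds this by $\rho T+32kT/\gamma+\gamma\RegSq/4$. The choice $\gamma=\sqrt{kT/\RegSq}$ gives $O(\rho T+\sqrt{kT\RegSq})$.

\paragraph{Finite classes.}
The next lemma does not use realizability.

\begin{lemma}\label{lem:finite}
The expected regret of Algorithm~\ref{alg:finite} against any fixed $\pi_i$ is at most
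\[
\rho T+\frac{2N^\beta}{\beta\eta}+96\eta\,\E\sum_tV_t,\qquad\text{where}\quad V_t=\sum_a\frac{q_{t,a}^{1+\beta}(1-q_{t,a})}{W_a(p_t)}.
\]
\end{lemma}

\begin{proof}
Condition on the past, $x_t$, $G_t$ and $\ell_t$, and drop the index $t$. We have $\E X_a^\pm=1\pm\ell_a$ and $\E(X_a^\pm)^2\le4/W_a$. So $\E g(a)-\ell_a$ does not depend on $a$. Also $\eta g(a)\ge-1$ and $\ip{p-q,\ell}\le\rho$. We apply Lemma~\ref{lem:ftrl} to the vectors $(g_t(\pi_i(x_t)))_{i\le N}$. Since $\sum_{i:\pi_i(x)=a}Q_i^{1+\beta}\le q_a^{1+\beta}$, it suffices to show that
\[
\sum_aq_a^{1+\beta}\,\E g(a)^2\le24V .
\]
If all $q_a\le1/2$, the left side is at most $8V$. Otherwise let $q_c>1/2$. For $a\ne c$,
\[
\E g(a)^2\le2\E(X_a^+)^2+2\E(X_c^-)^2+4\le\frac{12}{W_a}+\frac8{W_c}\le\frac{24(1-q_a)}{W_a}+\frac8{W_c}.
\]
The claim follows because $g(c)=0$ and $\sum_{a\ne c}q_a^{1+\beta}\le1-q_c\le3q_c^{1+\beta}(1-q_c)$.
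\end{proof}

Take $\beta=1/\max\{2,\log N\}$, so that $N^\beta\le e$. Lemma~\ref{lem:explore} gives $\sum_tV_t\le16kT$. If $\eta=\sqrt{\log N/(kT)}$ is at most $1/2$, Lemma~\ref{lem:finite} gives $O(\rho T+\sqrt{kT\log N})$. Otherwise $T\le16k\log N$, since $k\ge1/2$, and the trivial bound $2T$ suffices.

For parts (a) and (b), let $n$ be $\RegSq$ or $\log N$, and take $\rho=\Psi_G(T,n)/T$ and $k=\kappa_G(\rho)$. If $\rho=1$, the bound $2T$ suffices. Otherwise $T\rho^2=nk$ by continuity, so $\rho T+\sqrt{kTn}=2\Psi_G(T,n)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}

\begin{lemma}\label{lem:lift}
Let $z$ be feasible at scale $\rho$, with value $k$ and width at most $\omega$. If $N\ge e^{16}\omega$, then
\[
\cR(G,T,N)\ge2^{-10}\min\Big\{\rho T,\ \frac k\rho\log\frac N\omega\Big\}.
\]
The class used has an oracle with $\RegSq=18\log N$. If $\sqrt{N/\omega}\ge48\log(8T\omega)$, the contexts can be i.i.d.
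\end{lemma}

\begin{proof}
Take $\theta^0,\Theta,\mu$ from Lemma~\ref{lem:prior}. Put $\Gamma=k/(16\rho)$ and $B=\sqrt{N/\omega}\ge e^8$.

\emph{The instance.} Let $\cX=\Theta^N$, and let $f_i(x,\cdot)=x^{(i)}$ be the $i$-th component of $x$. Fix a learner. Under $\P_i$, for $i\in[N]$, the coordinates of $\ell_t$ are independent signs with mean vector $x_t^{(i)}$. Under the auxiliary law $\P_0$, their mean vector is $\theta^0$. Contexts are generated from the observed history by a rule, given below, that is the same under all these laws. So the likelihood ratio of $\P_i$ to $\P_0$ on the observed history is
\[
L_{i,t}=\prod_{s\le t}\ \prod_{a\in A_s}\frac{1+x^{(i)}_{s,a}\ell_{s,a}}{1+\theta^0_a\ell_{s,a}} .
\]
Call $i$ \emph{alive} in round $t$ if $L_{i,s}\le B$ for all $s<t$. Define
\[
w_{i,t}=\frac{L_{i,t-1}}N\ind\{i\text{ is alive in round }t\},\qquad Z_t=\sum_iw_{i,t},\qquad\nu_t(\theta)=\sum_{i:\,x_t^{(i)}=\theta}w_{i,t}.
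\]
The weights are known before $x_t$ is chosen. They satisfy $w_{i,t}\le B/N=1/(B\omega)$ and $\E_0Z_t\le1$.

Let $J$ be uniform on $[N]$, and let $\P$ be the joint law of $J$ and a history drawn from $\P_J$. Suppose that each $\xi_i\ge0$ is determined by the first $t-1$ rounds, $x_t$ and $a_t$. A change of measure gives
\begin{equation}\label{eq:change}
\E\big[\xi_J\ind\{J\text{ is alive in round }t\}\big]=\E_0\sum_iw_{i,t}\xi_i .
\end{equation}

\emph{The contexts.} Call round $t$ \emph{balanced} if $Z_t\ge1/4$ and
\[
\tfrac12Z_t\mu(\theta)\le\nu_t(\theta)\le\tfrac32Z_t\mu(\theta)\qquad\text{for all }\theta\in\Theta .
\]
We give two context rules. Under each, a round with $Z_t\ge1/4$ is unbalanced with conditional probability at most $1/(4T)$. Note that $Z_t\mu(\theta)\ge1/(4\omega)$ in such a round.

The adaptive rule partitions $[0,Z_t)$ twice: into intervals of lengths $w_{i,t}$, and into intervals of lengths $Z_t\mu(\theta)$. It sets $x_t^{(i)}=\theta$ when the left endpoint of the interval of $i$ lies in the interval of $\theta$. Indices of weight zero are assigned arbitrarily. Then $|\nu_t(\theta)-Z_t\mu(\theta)|\le1/(B\omega)\le1/(8\omega)$, so the round is balanced.

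The i.i.d.\ rule draws $x_t\sim\mu^{\otimes N}$. Given the past, $\nu_t(\theta)$ is then a sum of independent variables in $[0,1/(B\omega)]$, and its mean is $Z_t\mu(\theta)$. By the multiplicative Chernoff bound and $|\Theta|\le\omega$, the round is unbalanced with probability at most $2\omega e^{-B/48}$. This is at most $1/(4T)$ if $B\ge48\log(8T\omega)$.

\emph{Regret.} Let $\sigma$ be the first unbalanced round, with $\sigma=\infty$ if there is none. Set
\[
U=\sum_{t=1}^T\E_0\big[\ind\{\sigma>t\}\,Z_t\,\gap(a_t)\big].
\]
The conditional regret of each round is nonnegative. We keep only the rounds $t<\sigma$ in which $J$ is alive, and apply \eqref{eq:change}:
\begin{equation}\label{eq:regU}
\E[\RegCB]\ge\sum_t\E_0\Big[\ind\{\sigma>t\}\sum_\theta\nu_t(\theta)\big(\theta_{a_t}-\min_a\theta_a\big)\Big]\ge\frac U2 .
\end{equation}
Let $\tau$ be the number of rounds that we kept. They form an initial segment of $[T]$. Given $J$, the event $\{t\le\tau\}$ is determined before the feedback of round $t$. By \eqref{eq:change} and $\gap\ge\rho/16$, we have $U\ge\frac\rho{16}\E\tau$.

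\emph{Information.} For signs with means $x,y\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which equals $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. Summing the conditional means of the increments of $\log L_{J,t}$ and using \eqref{eq:change} gives
\[
\E\log L_{J,\tau}\le\frac43\cdot\frac32\sum_t\E_0\big[\ind\{\sigma>t\}\,Z_t\,\info(a_t)\big]\le\frac{2U}\Gamma .
\]
Under $\P_i$, the process $1/L_{i,t}$ is a martingale with mean $1$. By optional stopping, $\E(\log L_{J,\tau})_-\le\E[1/L_{J,\tau}]=1$. Markov's inequality for the positive part then gives
\begin{equation}\label{eq:escape}
\P(L_{J,\tau}>B)\le\frac{2U/\Gamma+1}{\log B}.
\end{equation}

\emph{Conclusion.} If $\tau<T$, then either $L_{J,\tau}>B$, or $\sigma\le T$ and $J$ is alive in round $\sigma$. By \eqref{eq:change}, the second event has probability
\[
\sum_{t\le T}\E_0\big[\ind\{\sigma=t\}Z_t\big]\le\frac14+\sum_{t\le T}\frac{\E_0Z_t}{4T}\le\frac12,
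\]
where we split according to whether $Z_t<1/4$. Suppose that $U\le\Gamma\log(B)/16$. Then \eqref{eq:escape} is at most $1/4$, so $\P(\tau=T)\ge1/4$ and $U\ge\rho T/64$. Thus in every case
\[
U\ge\min\Big\{\frac{\rho T}{64},\ \frac{k}{512\rho}\log\frac N\omega\Big\}.
\]
By \eqref{eq:regU}, the learner has the claimed regret under some $\P_i$.

\emph{The oracle.} Use exponential weights over $\cF$ with rate $1/18$, and predict the weighted mean. Fix a round with arbitrary $x$, $A$ and $\ell\in[-1,1]^K$, and let $h(v)=\sum_{a\in A}(v_a-\ell_a)^2$. Let $\theta,\theta'$ be independent copies of $x^{(i)}$, with $i$ drawn from the current weights. Let $\bar\theta=\E\theta$ and $s^2=\E\sum_{a\in A}(\theta_a-\bar\theta_a)^2$, so that $\E h(\theta)=h(\bar\theta)+s^2$. The vectors $\theta,\theta'$ differ in at most two coordinates. Hence
\[
|h(\theta)-h(\theta')|\le3\sum_{a\in A}|\theta_a-\theta'_a|\le6,\qquad
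\operatorname{Var}h(\theta)=\tfrac12\E(h(\theta)-h(\theta'))^2\le18s^2 .
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\E e^{-h(\theta)/18}\le e^{-\E h(\theta)/18+s^2/18}=e^{-h(\bar\theta)/18}.
\]
Over the rounds, the product of the left sides telescopes to $\frac1N\sum_i\exp(-\frac1{18}\sum_th_t(x_t^{(i)}))$. Taking logarithms gives Assumption~\ref{asm:oracle} with $\RegSq=18\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\rho=\Psi_G(T,\log N)/T$, and let $z$ be a maximizer in \eqref{eq:kappa}. Since $\kappa_G\ge1/2$ and $\log N\ge2$, we have $\rho\ge T^{-1/2}$. So the width of $z$ is at most $\omega=8K\sqrt T$. For $N\ge CK^2T$ we have $N/\omega\ge\sqrt N$, and both conditions of Lemma~\ref{lem:lift} hold. Finally,
\[
\frac{\kappa_G(\rho)}\rho\log\frac N\omega\ge\frac{\kappa_G(\rho)\log N}{2\rho}\ge\frac{\rho T}2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

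The following tail bound has a version for undirected graphs in \citet{lykouris2018}. It is also closely related to the bound $2\alpha$ on fractional domination in \citet{harutyunyan2018}.

\begin{lemma}\label{lem:tail}
Let $H$ be a deterministic graph. Let $S$ be a set of nodes with self-loops whose induced subgraph has independence number at most $\alpha$. For all $z\ge0$ and $s\ge0$,
\[
\sum_{a\in S:\,(Hz)_a\le s}z_a\le2\alpha s .
\]
If also $Hz\le1$, then $\sum_{a\in S}z_a/(\rho+(Hz)_a)\le2\alpha\log(1+1/\rho)$.
\end{lemma}

\begin{proof}
Let $y$ be the restriction of $z$ to $\{a\in S:(Hz)_a\le s\}$. By Lemma~\ref{lem:graphs}(a),
\[
s\|y\|_1\ge y^\top Hy=\tfrac12y^\top(H+H^\top)y\ge\|y\|_1^2/(2\alpha),
\]
which is the first claim. For $h\in[0,1]$, we have $\frac1{\rho+h}=\frac1{\rho+1}+\int_0^1\frac{\ind\{h\le s\}}{(\rho+s)^2}\,ds$. So the second sum is at most
\[
\frac{2\alpha}{\rho+1}+\int_0^1\frac{2\alpha s}{(\rho+s)^2}\,ds=2\alpha\log(1+1/\rho).\qedhere
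\]
\end{proof}

If $G$ is strongly observable, then $\Gb$ has all self-loops. The two bounds on $\kappa_G$ follow from Lemma~\ref{lem:tail}, and from Lemma~\ref{lem:graphs}(b) applied to the reverse of $\Gb$ on $\supp z$. Theorem~\ref{thm:dec} with $\rho=\alpha/\gamma$ gives the upper bound on the DEC.

For the lower bound, let $G_{K,\alpha}$ be a disjoint union of $\alpha$ inventory graphs with $K$ nodes in total, each having at least $\lfloor K/\alpha\rfloor$ nodes. In each component, node $j$ observes nodes $1,\dots,j$. This graph has all self-loops and independence number $\alpha$. Suppose that an integer $L$ satisfies
\begin{equation}\label{eq:L}
1\le L\le K/\alpha\qquad\text{and}\qquad(2^L-1)\rho\le1 .
\end{equation}
In each component, put $z_j=2^{j-1}\rho$ for $j\le L$ and $z_j=0$ for $j>L$. Then $(\Gb z)_j=(2^{\min\{j,L\}}-1)\rho$. Hence
\begin{equation}\label{eq:chain}
z\text{ is feasible, with value }\alpha L/2\text{ and width }4\alpha L2^L .
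\end{equation}
Take $L=\max\{1,\lfloor\min\{K/\alpha,\frac12\log_2(\gamma/\alpha)\}\rfloor\}$ and $\rho=\alpha L/\gamma$. Condition \eqref{eq:L} holds for $L=1$ because $\gamma\ge\alpha$, and for $L\ge2$ because $L2^L\le4^L\le\gamma/\alpha$. Theorem~\ref{thm:dec} gives $\dec_\gamma(G_{K,\alpha})\ge\alpha L/(512\gamma)$, which has the claimed order. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

\paragraph{Upper bound.}
Let $\lambda'=\max\{2,\lambda\}=\Theta(\lambda)$. If $T\le\alpha\lambda'$, the trivial bound $2T$ suffices. Otherwise set
\[
\beta=\frac1{\lambda'},\quad\rho=\sqrt{\frac{\alpha\lambda'}T},\quad M=\min\Big\{K,\ \alpha\lambda',\ 2\alpha\log\Big(1+\frac1\rho\Big)\Big\},\quad\eta=\frac{\alpha^\beta}2\sqrt{\frac{\lambda'}{MT}} .
\]
Then $M\ge\alpha$, $\eta\le1/2$ and $N^\beta\le e\alpha^\beta$.

We bound $V_t$ in two ways, dropping the index $t$. Let $h=\Gb^\top q\ge q$. By Lemma~\ref{lem:explore}, the term of $V$ indexed by $a\in\supp q$ is at most $2q_a^{1+\beta}/h_a\le2q_ah_a^{\beta-1}$. Lemma~\ref{lem:tail} with $H=\Gb^\top$ gives $\P_{a\sim q}(h_a\le s)\le2\alpha s$. So $h_a$ stochastically dominates a uniform variable on $[0,1/(2\alpha)]$, and
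\[
V\le2\int_0^1\Big(\frac x{2\alpha}\Big)^{\beta-1}dx\le4\alpha^{1-\beta}\lambda' .
\]
Alternatively, the terms with $q_a\le1/\alpha$ sum to at most $16\alpha^{-\beta}\kappa_G(\rho)$, and each other term is at most $2q_a\alpha^{1-\beta}$. This gives $V\le\alpha^{-\beta}(16\kappa_G(\rho)+2\alpha)$.

With Theorem~\ref{thm:strong}, the two bounds give $V\le18\alpha^{-\beta}M$. Lemma~\ref{lem:finite} now bounds the regret by $O(\sqrt{M\lambda'T})$. Together with the trivial bound, this is \eqref{eq:rate}.

\paragraph{Lower bound.}
We use $G_{K,\alpha}$. First let $\lambda<32$, so that \eqref{eq:rate} is $\Theta(\min\{T,\sqrt{\alpha T}\})$. For $\alpha\ge2$, give all nodes of a component the same realized loss. This is an $\alpha$-armed bandit, and Lemma~\ref{lem:classical} applies. For $\alpha=1$, split the nodes into two groups with common losses, and use the second part of that lemma.

Now let $\lambda\ge32$ and $r=T/(\alpha\lambda)$. If $r\le1$, take $L=\rho=1$. Otherwise take
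\[
L=\max\Big\{1,\Big\lfloor\min\Big\{\frac K\alpha,\frac\lambda8,\frac{\log_2r}4\Big\}\Big\rfloor\Big\},\qquad\rho=\sqrt{\frac Lr}.
\]
Condition \eqref{eq:L} is clear for $L=1$. For $L\ge2$ it follows from $\rho\le\sqrt L\,4^{-L}\le2^{-L}$. Since $L\le\lambda/8$, the width $\omega=4\alpha L2^L$ in \eqref{eq:chain} satisfies
\[
\log(N/\omega)\ge\lambda-(L+1)\log4\ge\lambda/2\ge16 .
\]
Lemma~\ref{lem:lift} gives regret at least $2^{-10}\min\{\rho T,\alpha L\lambda/(4\rho)\}$. This is $\Omega(T)$ if $r\le1$, and $\Omega(\sqrt{\alpha L\lambda T})$ otherwise. Since $L=\Omega(\min\{K/\alpha,\lambda,\log(2+r)\})$, we obtain \eqref{eq:rate}.

Finally, $\sqrt{N/\omega}\ge(N/\alpha)^{1/4}$ and $\omega\le N$. So the condition for i.i.d.\ contexts holds when $N/\alpha\ge C\log^4(NT)$. \qed

\subsection{Proof of Corollary~\ref{cor:directed}}

(a) Let $\rho=\sqrt{M\log N/T}$, which is at most $2^{-M}$. The upper bound follows from $\kappa_G\le M$ and Theorem~\ref{thm:main}. For the lower bound, order a largest acyclic set as $b_1,\dots,b_M$ so that $b_i$ does not observe $b_j$ for $j>i$. Put $z_{b_j}=2^{j-1}\rho$, and $z=0$ elsewhere. The total mass is at most $1$, so $z$ is feasible. Since $\rho+(\Gb z)_{b_j}\le2^j\rho$, its value is at least $M/2$ and its width is at most $4M2^M\le\sqrt N$. Now apply Lemma~\ref{lem:lift}.

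(b) Let $N=K$. Then $K\ge\alpha\max\{\lambda,\lambda^2\}$, and $T\ge K$ gives $T/(\alpha\lambda)\ge e^{\lambda/2}$. So \eqref{eq:rate} equals $\Theta(\sqrt{\alpha T}\lambda)$. For the upper bound, run Algorithm~\ref{alg:finite} with the $K$ constant policies.

For the lower bound, take the instance of Theorem~\ref{thm:worst}, repeating functions if necessary to obtain policies $\pi_1,\dots,\pi_K$. Give arm $i$ the loss $\ell_{t,\pi_i(x_t)}$. Let arm $i$ observe arm $j$ when $\pi_i(x_t)$ observes $\pi_j(x_t)$ in $G_{K,\alpha}$. This graph has all self-loops. Its independent sets map injectively to independent sets of $G_{K,\alpha}$, so they have size at most $\alpha$. An algorithm for this problem yields a contextual learner, whose regret under $f^\star=f_i$ equals the algorithm's regret against arm $i$. With i.i.d.\ contexts, all graphs and losses can be drawn in advance. \qed

\subsection{Proofs of Theorem~\ref{thm:weak} and Corollary~\ref{cor:weak}}

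The columns of $G$ and $\Gb$ indexed by weakly observable nodes agree. Let an independent set $I\subseteq U$ and a vector $z^\circ$ supported on $I$ attain $\delta^\circ$. Then $z^\circ$ is feasible in \eqref{eq:kappa}, and $(\Gb z^\circ)_a=0$ for $a\in I$. So its value is $\delta^\circ/\rho$ and its width is at most $4K$. This proves the lower bound on $\kappa_G$.

Now let $z$ be any feasible vector. Observability gives $z\le1$. Let $I=\{a:z_a>1/K\ge(\Gb z)_a\}$. Then $\Gb(a,b)=0$ for all $a,b\in I$, including $a=b$. So $I$ is an independent subset of $U$, and it contributes at most $\delta^\circ/\rho$ to \eqref{eq:kappa}. The nodes with $z_a\le1/K$ contribute at most $1/\rho\le\delta^\circ/\rho$ in total. Each node with $(\Gb z)_a>1/K$ contributes at most $K$. This proves the first upper bound.

For the second, the nodes of $U$ contribute at most $\delta^*/\rho$. A strongly observable node without a self-loop is adjacent to all other nodes, so $[K]\setminus U$ has independence number at most $\tilde\alpha+1$. By Lemma~\ref{lem:tail}, these nodes contribute at most
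\[
2(\tilde\alpha+1)\log(1+1/\rho)\le2\tilde\alpha\log(1+1/\rho)+2\delta^*/\rho .
\]
The bound on the DEC follows from Theorem~\ref{thm:dec} with $\rho=\min\{1,\sqrt{\delta^*/\gamma}+\tilde\alpha/\gamma\}$.

For the corollary, let $n$ be $\log N$ or $\RegSq$, and let $\rho=(\delta^\circ n/T)^{1/3}$. Since $T\ge K^6n$ and $1\le\delta^\circ\le K$, we have $\rho\le1$ and $K^2\le\delta^\circ/\rho$. Hence $\kappa_G(\rho)\le3\delta^\circ/\rho$, and Theorem~\ref{thm:main} gives regret $O(\rho T)$. For $N\ge CK^2$, Lemma~\ref{lem:lift} applied to $z^\circ$ gives the matching bound, because $\delta^\circ\rho^{-2}\log(N/(4K))\ge\rho T/2$. \qed

\section{Omitted Details in Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
The inventory graph is $G_{K,1}$. The claim on the DEC and the upper bound on $\kappa_G$ were shown in the proof of Theorem~\ref{thm:strong}. The lower bound on $\kappa_G$ is \eqref{eq:chain} with $L=\min\{K,\lfloor\log_2(1+1/\rho)\rfloor\}$.
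\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
The self-loops give $\kappa_G\le K$. The constraint of the revealing action is $\|z\|_1\le1$, which gives $\kappa_G(\rho)\le1/\rho$. The uniform distribution on the other actions is feasible and has value $1/(\rho+\frac1{K-1})$. Hence $\kappa_G(\rho)=\Theta(\min\{K,1/\rho\})$, and the claim follows from the definition of $\Psi_G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:er}]
Here $\Gb=G$ and $(Gz)_a\ge\max\{z_a,\varepsilon\|z\|_1\}$, so $\kappa_G\le\min\{K,1/\varepsilon\}$. The constant vector with $Gz=1$ has value at least $K/(2+2\varepsilon K)$. Hence $\kappa_G(\rho)=\Theta(\min\{K,1/\varepsilon\})$ for all $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hub}]
The weakly observable nodes are the $r^2$ clique nodes. An independent set of them has at most one node per clique, so a single hub observes it. Thus $\delta^\circ=1$. Each action observes at most $r$ clique nodes, so giving each of them weight $1/r$ shows that $\delta^*\ge r$.
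\end{proof}

\section{Adaptive Tuning of $\gamma$ without the Exploration Number}\label{app:tuning}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
Let $\Lambda=\rho T+\sqrt{32kT\RegSq}\ge1$. If $2^j\ge\Lambda$, Theorem~\ref{thm:dec} gives
\[
\sum_{s\le t}D_s(2^j/\RegSq)\le\rho T+32kT\RegSq/\Lambda\le\Lambda\le2^j .
\]
So $2^{j_t}\le2\Lambda$ for all $t$. Each $D_s$ is nonnegative, as one sees by taking $f=\fhat$ in the definition of $\dec_\gamma$. By the defining inequality at the last round with $j_t=j$, the rounds with $j_t=j$ contribute at most $2^j$ to $\sum_tD_t(\gamma_t)$. Summing over $j$ gives $\sum_tD_t(\gamma_t)\le4\Lambda$. Since $\gamma_t\le2\Lambda/\RegSq$, inequality \eqref{eq:reduction} yields $\E[\RegCB]\le4\Lambda+\Lambda/2$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:graphs}
(a) \citep{motzkin1965} If an undirected loopless graph has adjacency matrix $A$ and independence number $\alpha$, then $y^\top Ay+\|y\|_2^2\ge\|y\|_1^2/\alpha$ for all $y\ge0$.

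(b) \citep{alon2013} If a deterministic directed graph $H$ has all self-loops, then $\sum_ay_a/(H^\top y)_a\le\mas(H)$ for all $y>0$.
\end{lemma}

\begin{lemma}[\citealp{auer2002}; see also \citealp{lattimore2020book}, Part~IV]\label{lem:classical}
For $\alpha\ge2$ and $T\ge1$, there are $\alpha$ Bernoulli bandit instances with $\alpha$ arms such that every learner has expected regret $\Omega(\min\{T,\sqrt{\alpha T}\})$ on one of them. For two arms, the same two-instance argument gives $\Omega(\sqrt T)$ even with full information.
\end{lemma}

\begin{lemma}\label{lem:ftrl}
Let $\beta\in(0,1/2]$, $\eta>0$ and $\phi(x)=-x^{1-\beta}/(\beta(1-\beta))$. Let $g_1,\dots,g_T\in\R^N$ satisfy $\eta g_t\ge-1$. Let $Q_t$ minimize $\eta\ip{Q,\sum_{s<t}g_s}+\sum_j\phi(Q_j)$ over $\Delta(N)$. Then for every $i$,
\[
\sum_t\ip{Q_t-e_i,g_t}\le\frac{2N^\beta}{\beta\eta}+4\eta\sum_t\sum_jQ_{t,j}^{1+\beta}g_{t,j}^2 .
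\]
\end{lemma}

\begin{proof}
The iterates have positive coordinates. Let $\mathcal D$ be the Bregman divergence of $\phi$. The standard bound for follow-the-regularized-leader \citep[Theorem~28.5]{lattimore2020book} shows that the left side is at most
\[
\frac{N^\beta-1}{\eta\beta(1-\beta)}+\frac1\eta\sum_{t,j}\Big[\eta g_{t,j}(Q_{t,j}-Q_{t+1,j})-\mathcal D(Q_{t+1,j},Q_{t,j})\Big].
\]
Fix $x\in(0,1]$ and $h\ge-1$. The maximizer $y>0$ of $h(x-y)-\mathcal D(y,x)$ satisfies $y^{-\beta}=x^{-\beta}+\beta h\ge(1-\beta)x^{-\beta}$. Hence $y\le(1-\beta)^{-1/\beta}x\le4x$. On $(0,4x]$, we have $\phi''\ge x^{-1-\beta}/8$. So the maximum is at most
\[
h(x-y)-\frac{(x-y)^2}{16x^{1+\beta}}\le4h^2x^{1+\beta}.
\]
Apply this with $x=Q_{t,j}$ and $h=\eta g_{t,j}$.
\end{proof}

\end{document}
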